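# Optimal sampling on multiscale trees: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this paper we give a short proof of the theorem of Ribeiro, Riedi and Baraniuk on the best and worst sets of leaves from which to estimate the root of a multiscale tree. Uniform samples are best under positive correlation progression and worst under negative correlation progression, and clustered samples are worst under positive progression. Our tool is a classical recursion involving the map $x\mapsto x/(1+rx)$, and the two progressions differ only in the sign of $r$. The argument therefore also proves the conjecture of the same authors that clustered samples are best under negative progression. The recursion gives a short proof of their water-filling theorem as well.

## 1. Introduction

In this paper we revisit the sampling problem posed by Ribeiro et al. [9] and derive all of their theorems from one elementary lemma.

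### 1.1. Optimal spatial sampling

Suppose that we may observe $n$ units of a finite population and wish to predict a quantity $V$, such as the population total. All random variables have mean zero and finite variance. We identify a sample $L$ with the vector of its values and judge it by the *linear minimum mean-squared error* (LMMSE)
$$\mathcal E(V|L):=\min_{\alpha}\mathbb E\,(V-\alpha^TL)^2 .$$
If the covariance matrix $Q_L$ of $L$ is invertible, completing the square gives
$$\mathcal E(V|L)=\operatorname{var}(V)-\operatorname{cov}(L,V)^TQ_L^{-1}\operatorname{cov}(L,V).\tag{1.1}$$

### 1.2. Multiscale superpopulation models

In a multiscale model the units are the leaves of a tree and $V$ is its root. A sample is *optimal* if it has the smallest LMMSE among leaf sets of its size, and *worst case* if it has the largest. The two natural candidates are a *uniform* sample, which is spread as evenly as possible, and a *clustered* sample, which fills one subtree.

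### 1.3. Summary of results and paper organization

The main result of [9], stated there as Theorems 4.1 and 4.2, concerns covariance trees. We prove all four entries of the following table, whose parentheses refer to [9].

| | Positive progression | Negative progression |
|---|---|---|
| Uniform | optimal (Theorem 4.1) | worst case (Theorem 4.2) |
| Clustered | worst case (Theorem 4.2) | optimal (Conjecture 4.1) |

Given our one lemma, the first row follows from Jensen's inequality and the second from a comparison of row sums. Both rows hold on every symmetric tree, and the first holds for every sample size. Theorem 4.2 of [9] requires a constant number of children per node and a sample size that is a power of that number.

Section 2 defines the processes and states the lemma. Section 3 treats independent innovations trees. Section 4 contains the main result and does not depend on Section 3. Section 5 gives an example, Section 6 discusses earlier work, and Section 7 concludes. The proofs of the lemma and the theorems are in the Appendix.

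## 2. Multiscale stochastic processes

We first recall the models of [9] and then introduce the recursion common to them.

### 2.1. Terminology and notation

Consider a finite tree with root $\emptyset$ and a random variable $V_\gamma$ at each node $\gamma$. The children of $\gamma$ are $\gamma k$, $k=1,\dots,P_\gamma$. A node with children is *interior*, and any other node is a *leaf*. The *scale* of a node is its distance from the root. A node counts as its own ancestor and descendant.

The *tree of $\gamma$* consists of the descendants of $\gamma$. It has $\mathcal N_\gamma$ leaves, and $L_\gamma$ is the part of a leaf set $L$ that lies in it. We write $\mathbf 1$ for a column vector of ones.

**Definition 2.1.** A tree is *symmetric* if $P_\gamma$ depends only on the scale of $\gamma$. A leaf set $L$ of such a tree is *uniform* if, at each interior node $\gamma$, the numbers $|L_{\gamma k}|$ differ by at most one. It is *clustered* if it consists of all leaves of the tree of some node.

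Uniform sets of every size exist, since we can split as evenly as possible from the root downward.

### 2.2. Covariance trees

The *proximity* of two leaves is the largest scale of a common ancestor.

**Definition 2.2.** In a *covariance tree* all leaves have the same scale $D$, leaves of proximity $j$ have covariance $c_j$, and each leaf has the same covariance $\rho$ with $V_\emptyset$. The *correlation progression* is *positive* if $c_0\le\dots\le c_{D-1}$ and *negative* if $c_0\ge\dots\ge c_{D-1}$.

Note that $c_D$ is the variance of a leaf. In [9] the inequalities are strict, and $c_0>0$ in the positive case. We need neither restriction.

### 2.3. Independent innovations trees

**Definition 2.3.** In an *independent innovations tree*
$$V_{\gamma k}=\varrho_{\gamma k}V_\gamma+W_{\gamma k},$$
where the scalars $\varrho_{\gamma k}$ are non-zero, and $V_\emptyset$ and the innovations $W_{\gamma k}$ are pairwise independent with positive variances. The tree is *scale-invariant* if it is symmetric and both $\varrho_\gamma$ and the law of $W_\gamma$ depend only on the scale of $\gamma$.

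### 2.4. A recursion across scales

Attach a real weight $r_\gamma$ to each node. Given a leaf set $L$, let $A_\gamma$ be the matrix indexed by $L_\gamma$ whose $(\ell,\ell')$ entry is the total weight of the common ancestors of $\ell$ and $\ell'$ in the tree of $\gamma$. At an interior node,
$$A_\gamma=\operatorname{diag}(A_{\gamma1},\dots,A_{\gamma P_\gamma})+r_\gamma\mathbf 1\mathbf 1^T.\tag{2.1}$$
Call the weights *admissible* if all these matrices are positive definite. Admissible weights may be negative. For such weights define
$$J_\gamma(L):=\mathbf 1^TA_\gamma^{-1}\mathbf 1,\qquad K_\gamma(L):=\sum_kJ_{\gamma k}(L),$$
with $J_\gamma(L)=0$ if $L_\gamma$ is empty. Finally, set
$$\phi_\gamma(x):=\frac{x}{1+r_\gamma x}\quad\text{on the interval }I_\gamma:=\{x\ge0:1+r_\gamma x>0\}.$$

**Lemma 2.1.** *For admissible weights, every entry of $A_\gamma^{-1}\mathbf 1$ is positive. At each interior node, $K_\gamma(L)\in I_\gamma$ and*
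$$J_\gamma(L)=\phi_\gamma\big(K_\gamma(L)\big).\tag{2.2}$$

Since $\phi_\gamma'(x)=(1+r_\gamma x)^{-2}$, the map $\phi_\gamma$ is strictly increasing. It is concave if $r_\gamma\ge0$ and convex if $r_\gamma\le0$. We will use the familiar fact that an increasing concave function of a concave sequence is concave, and that an increasing convex function of a convex sequence is convex.

## 3. Optimal leaf sets for independent innovations trees

In this section the tree may have any shape. Among sets of $n$ leaves in the tree of $\gamma'$, let $\mathcal L_{\gamma,\gamma'}(n)$ be the family of those that minimize $\mathcal E(V_\gamma|L)$. For interior $\gamma$, let $\mu_{\gamma,\gamma'}(n)$ be the reciprocal of this minimum.

### 3.1. Water-filling

A *split* of $n$ at $\gamma$ is a vector of integers $0\le x_k\le\mathcal N_{\gamma k}$ with sum $n$. *Water-filling* builds a split from the zero vector in $n$ steps. Each step adds one to a coordinate $x_k<\mathcal N_{\gamma k}$ with the largest gain $\mu_{\gamma,\gamma k}(x_k+1)-\mu_{\gamma,\gamma k}(x_k)$.

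### 3.2. Optimal leaf sets through recursive water-filling

The following is Theorem 3.1 of [9], together with the correctness of water-filling.

**Theorem 3.1.** *Let $\gamma$ be an interior node of an independent innovations tree.*

*(a) If the split $x^*$ of $n$ maximizes $\sum_k\mu_{\gamma,\gamma k}(x_k)$, and $L^{(k)}\in\mathcal L_{\gamma,\gamma k}(x_k^*)$ for each $k$, then $\bigcup_kL^{(k)}\in\mathcal L_{\gamma,\gamma}(n)$.*

*(b) $\mathcal L_{\gamma,\gamma k}(n)=\mathcal L_{\gamma k,\gamma k}(n)$ for all $k$ and $n$.*

*(c) Each sequence $\mu_{\gamma,\gamma k}$ is positive, non-decreasing and concave, and water-filling produces a maximizing split.*

Thus water-filling at the root, then at its children, and so on down the tree, yields an optimal leaf set.

## 4. Covariance trees

In this section we determine the extreme samples of a symmetric covariance tree. We first express the LMMSE in the notation of Section 2.4.

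### 4.1. Problem formulation

A tree with one leaf is trivial. For any other tree we may make two assumptions.

First, every interior node has at least two children. If the nodes at scale $j$ have only one child, then no two leaves have proximity $j$. Contracting the edges to these children just removes $c_j$ from the list of covariances, and preserves the uniform and the clustered sets.

Second, the covariance matrix of all the leaves is positive definite. Otherwise, add independent noise of variance $\varepsilon$ to each leaf. Of the parameters in Definition 2.2 this changes only $c_D$. It adds $\varepsilon\|\alpha\|^2$ to the error of the estimator $\alpha^TL$, so each LMMSE tends to its original value as $\varepsilon\to0$. The weak inequalities asserted below pass to this limit.

Now give each node at scale $j$ the weight $r_j$, where
$$r_0:=c_0,\qquad r_j:=c_j-c_{j-1}\quad(1\le j\le D).$$
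Then $A_\emptyset=Q_L$. For $\gamma$ at scale $j\ge1$, let $L'$ be the copy of $L_\gamma$ in the tree of a sibling of $\gamma$. We have
$$A_\gamma=Q_{L_\gamma}-c_{j-1}\mathbf 1\mathbf 1^T=\tfrac12\,\mathbb E\,(L_\gamma-L')(L_\gamma-L')^T,$$
which is positive definite by the second assumption. So the weights are admissible, and (1.1) becomes
$$\mathcal E(V_\emptyset|L)=\operatorname{var}(V_\emptyset)-\rho^2J_\emptyset(L).\tag{4.1}$$
Positive progression means $r_1,\dots,r_{D-1}\ge0$, and negative progression means $r_1,\dots,r_{D-1}\le0$.

### 4.2. Optimal and worst case solutions

The next two theorems form the main result.

**Theorem 4.1.** *In a symmetric covariance tree, every uniform leaf set is optimal if the correlation progression is positive, and worst case if it is negative.*

**Theorem 4.2.** *In a symmetric covariance tree, every clustered leaf set is worst case if the correlation progression is positive, and optimal if it is negative.*

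The one remaining theorem of [9], Theorem 3.2 there, is a special case.

**Corollary 4.1.** *In a scale-invariant tree, every uniform leaf set is optimal.*

*Proof.* Write $\varrho_i$ for the coefficient at scale $i$ and $\tau_i$ for the innovation variance there, with $\tau_0=\operatorname{var}(V_\emptyset)$. The process is a covariance tree with $\rho=\tau_0\varrho_1\cdots\varrho_D$ and $c_j=\sum_{i\le j}\tau_i(\varrho_{i+1}\cdots\varrho_D)^2$. The $c_j$ increase, so Theorem 4.1 applies. □

## 5. Numerical results

We illustrate the theorems on the binary tree of depth $3$. Up to symmetry it has five sets of four leaves. We describe each by the number of leaves it takes from the four sibling pairs. Recursion (2.2) gives the following values of $J_\emptyset$, where larger is better.

| Sample | $(c_0,\dots,c_3)=(1,2,3,11)$ | $(c_0,\dots,c_3)=(1,0,-1,7)$ |
|---|---|---|
| $(1,1;1,1)$, uniform | $4/15\approx0.267$ | $4/9\approx0.444$ |
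| $(2,0;1,1)$ | $23/89\approx0.258$ | $9/19\approx0.474$ |
| $(2,0;2,0)$ | $1/4=0.250$ | $1/2=0.500$ |
| $(2,1;1,0)$ | $199/789\approx0.252$ | $71/137\approx0.518$ |
| $(2,2;0,0)$, clustered | $2/9\approx0.222$ | $2/3\approx0.667$ |

The two extremes trade places, although the order of the intermediate samples is not simply reversed.

## 6. Related work

The closest work is Ribeiro et al. [9], which followed a study of binary trees (Ribeiro et al. [8]). We know of no other proof of its theorems and of no earlier resolution of its conjecture.

In [9] the optimality of uniform sampling is the end of a chain. The chain starts from a quoted fusion identity and an exchange argument for water-filling (Lemma 3.1 there). Two further lemmas carry concavity across scales (Lemmas 7.1 and 7.2), which gives the theorem for independent innovations trees. That theorem is then transferred through a matched innovations tree (Lemma 4.1). The worst cases need a separate argument, which counts pairs of leaves by proximity and diagonalizes $Q_L$ (Lemmas 7.3 and 7.4).

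Our proof differs in working directly with $J_\gamma$ and in allowing weights of either sign. Passing from children to parent is then a sum followed by $\phi_\gamma$, which visibly preserves concavity or convexity. The main result needs no water-filling, matched tree, pair counting or eigenvalues. We retain two ideas from [9]: induction on concavity in the sample size, and the observation that a clustered set has constant row sums.

The recursion (2.2) is classical. It is an instance of the formula of Sherman and Morrison [10], and for positive weights it is the series and parallel law for conductances. Versions appear in multiscale filtering (Chou et al. [2]) and in phylogenetics (Felsenstein [3], Ho and Ané [5]). Positivity of $A^{-1}\mathbf 1$ is known for strictly ultrametric matrices (Martínez et al. [6]), and our proof of Lemma 2.1 follows the rank-one induction used in that setting by Nabben and Varga [7]. Greedy allocation for sums of concave sequences is also classical (Fox [4]). Ané [1] maximized $\mathbf 1^TQ_L^{-1}\mathbf 1$ over subsets of the leaves of a phylogeny by stepwise numerical search.

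## 7. Conclusions

This paper has derived the optimal and worst case samples of [9], and the optimum conjectured there, from a single recursion. The reversal between positive and negative progression reflects the change of $x/(1+rx)$ from concave to convex as $r$ changes sign. Our argument does not cover progressions whose direction varies with scale, or vector-valued nodes. It would be interesting to describe the optimal samples in those settings.

## Appendix

*Proof of Lemma 2.1.* We use induction from the leaves upward. The case of empty $L_\gamma$ is trivial. At a sampled leaf, $A_\gamma$ is a positive scalar.

At an interior node, stack the vectors $A_{\gamma k}^{-1}\mathbf 1$ into one vector $u$. Its entries are positive and sum to $K:=K_\gamma(L)>0$. By (2.1),
$$A_\gamma u=(1+r_\gamma K)\mathbf 1,\qquad\text{so}\qquad(1+r_\gamma K)K=u^TA_\gamma u>0 .$$
Hence $K\in I_\gamma$, and $A_\gamma^{-1}\mathbf 1=u/(1+r_\gamma K)$ has positive entries. Summing them gives (2.2). □

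In the next two proofs we use the weights of Section 4.1, and $N_j$ denotes the number of leaves in the tree of a node at scale $j$.

*Proof of Theorem 4.1.* Assume positive progression. For $j=D,\dots,0$ we construct a function $g_j$ on $[0,N_j]$, linear between consecutive integers and concave if $j\ge1$. At each node $\gamma$ of scale $j$ it will satisfy
$$J_\gamma(L)\le g_j(|L_\gamma|),\quad\text{with equality if $L_\gamma$ is uniform in the tree of $\gamma$.}\tag{A.1}$$
By (4.1), the case $j=0$ is the theorem.

Start with $g_D(x)=x/r_D$. Let $\gamma$ have scale $j<D$, and put $P=P_\gamma$ and $n=|L_\gamma|$. The induction hypothesis and Jensen's inequality give
$$K_\gamma(L)\le\sum_{k=1}^Pg_{j+1}(|L_{\gamma k}|)\le P\,g_{j+1}(n/P).\tag{A.2}$$
For uniform $L_\gamma$ both steps are equalities, the second because all the $|L_{\gamma k}|$ lie in one interval on which $g_{j+1}$ is linear. In particular, the right side lies in $I_\gamma$ for every $n$, by Lemma 2.1. Define
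$$g_j(n):=\phi_\gamma\big(P\,g_{j+1}(n/P)\big),\qquad n=0,\dots,N_j,$$
and interpolate linearly. Applying the increasing map $\phi_\gamma$ to the two ends of (A.2) gives (A.1). If $j\ge1$, then $\phi_\gamma$ is also concave, and so $g_j$ is concave.

For negative progression, replace "concave" by "convex" and reverse the inequalities in (A.1) and (A.2). □

*Proof of Theorem 4.2.* Assume positive progression. Let $C$ be clustered and let $|L|=|C|=n$. For $\ell\in L$, let $n_j(\ell)$ be the number of elements of $L$ that share its ancestor at scale $j$. Then $n_j(\ell)\le\min(n,N_j)$. Equality holds for $j=0$ and $j=D$, and for all $j$ if $L=C$. The sum $s_\ell$ of row $\ell$ of $Q_L=A_\emptyset$ therefore satisfies
$$s_\ell=\sum_{j=0}^Dr_j\,n_j(\ell)\le\sum_{j=0}^Dr_j\min(n,N_j)=:\lambda .\tag{A.3}$$
By Lemma 2.1 the vector $w=Q_L^{-1}\mathbf 1$ has positive entries, so
$$n=\mathbf 1^TQ_Lw=\sum_{\ell\in L}s_\ell w_\ell\le\lambda J_\emptyset(L),\tag{A.4}$$
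with equality for $L=C$. Thus $\lambda>0$ and $J_\emptyset(L)\ge n/\lambda=J_\emptyset(C)$.

For negative progression, the inequalities in (A.3) and (A.4) are reversed, giving $J_\emptyset(L)\le J_\emptyset(C)$. In both cases (4.1) completes the proof. □

It remains to treat independent innovations trees.

*Proof of Theorem 3.1.* Divide each node variable and its innovation by the product of the $\varrho$'s on the path from the root to that node. This multiplies $\mathcal E(V_\gamma|L)$ by a positive factor independent of $L$, so we may assume that all $\varrho$'s equal one. Give the root the weight $\operatorname{var}(V_\emptyset)$, and give every other node the variance of its innovation. These weights are positive, and hence admissible by (2.1).

Let $L$ lie in the tree of an interior node $\gamma$, and put $v=\operatorname{var}(V_\gamma)$. Each leaf in $L$ equals $V_\gamma$ plus the innovations on its path strictly below $\gamma$. Hence $\operatorname{cov}(L,V_\gamma)=v\mathbf 1$, and $Q_L$ is the matrix (2.1) with $v$ in place of $r_\gamma$. By (1.1) and Lemma 2.1, $\mathcal E(V_\gamma|L)=v-v^2K_\gamma/(1+vK_\gamma)$, that is,
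$$\mathcal E(V_\gamma|L)^{-1}=v^{-1}+\sum_kJ_{\gamma k}(L).\tag{A.5}$$

Let $f_\gamma(n)$ and $h_\gamma(n)$ be the maxima of $J_\gamma$ and $K_\gamma$ over sets of $n$ leaves in the tree of $\gamma$. The term $J_{\gamma k}(L)$ depends only on $L_{\gamma k}$, so (A.5) and (2.2) give
$$\mu_{\gamma,\gamma k}=v^{-1}+f_{\gamma k},\qquad h_\gamma(n)=\max_{\text{splits }x\text{ of }n}\ \sum_kf_{\gamma k}(x_k),\qquad f_\gamma=\phi_\gamma\circ h_\gamma .\tag{A.6}$$

(a) The union has $K_\gamma=\sum_kf_{\gamma k}(x_k^*)=h_\gamma(n)$, so it is optimal by (A.5).

(b) By (A.5), $\mathcal L_{\gamma,\gamma k}(n)$ consists of the maximizers of $J_{\gamma k}$. If $\gamma k$ is interior, then $\mathcal L_{\gamma k,\gamma k}(n)$ consists of the maximizers of $K_{\gamma k}$, which are the same by (2.2). If $\gamma k$ is a leaf, there is only one set of each size.

(c) We show from the leaves upward that $f_\gamma$ is non-decreasing and concave. At a leaf its only values are $0$ and $1/r_\gamma$. At an interior node, the increments of each $f_{\gamma k}$ form a non-negative, non-increasing list. Water-filling merges these lists in non-increasing order, so its first $n$ steps collect the $n$ largest increments. Every sum in (A.6) consists of $n$ increments, so water-filling attains the maximum. The increments of $h_\gamma$ are therefore the merged list. Thus $h_\gamma$ is non-decreasing and concave, and so is $f_\gamma=\phi_\gamma\circ h_\gamma$. The first identity in (A.6) now gives (c). □
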